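# Stackelberg Learning Against a Noisy Follower Has No Spurious Attractors in Generic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a leader who descends the total derivative of its cost while the follower runs gradient play with noise of intensity $\epsilon$. The games are smooth, general-sum and played on compact manifolds of any dimension. The follower may have several best responses, and its Hessian may be singular at them. We prove that, for an open and dense set of games and all small $\epsilon$, the stable points of the leader's dynamics correspond one-to-one to the local Stackelberg equilibria of the noiseless game. Each lies within $O(\epsilon\log(1/\epsilon))$ of its equilibrium. Every other critical point is linearly unstable, at a rate bounded below uniformly in $\epsilon$, although the leader's limiting cost can be discontinuous. Using this, we show that a two-timescale learning rule converges almost surely from every initialization, at a rate polynomial in the number of leader updates and with an exponent independent of the game and its dimension. A zero-sum example shows that genericity cannot be dropped.

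## 1 Introduction

Many learning problems involve one agent who commits to a decision and another who adapts to it. Adversarial training, incentive design and hyperparameter selection are examples, and the Stackelberg equilibrium is their natural solution concept. For this concept to predict play, it should describe where simple adaptive behavior ends up.

Fiez, Chasnov and Ratliff [1] proposed such behavior. The follower descends its own cost on a fast timescale, and the leader descends the total derivative of its cost through the follower's response. They proved that in zero-sum games every stable critical point of these dynamics is a Stackelberg equilibrium. Their general-sum guarantees are local, or else assume a unique, globally attracting response.

A global theory faces two obstacles. First, the leader's update inverts the follower's Hessian, which can be singular at a best response. The cusp $y^4+x_1y^2+x_2y$ survives all small perturbations, and more complicated singularities appear as the dimensions grow. Second, best responses jump. The leader often does best exactly at a jump, where its total derivative does not vanish.

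Both obstacles disappear from the update if the follower's gradient play is noisy, since the leader's expected cost is then smooth. However, this cost varies on many small scales, and smoothing can create attractors unrelated to any equilibrium. The question is whether the attractors are the right ones. We show that in a typical game they are.

**Contributions.**

- Theorem 1 is the main result. In a generic general-sum game, and for all small noise levels, the stable critical points of the leader's dynamics are in bijection with the local Stackelberg equilibria, including those at jumps. No convexity, uniqueness or invertibility is assumed.
- The same theorem bounds the eigenvalues of the leader's Hessian away from zero wherever its gradient is small, with constants independent of the noise level.
- Theorem 2 uses this uniformity to give a last-iterate convergence rate for a stochastic learning rule that needs only first derivatives.
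- Example 2 gives a zero-sum game with a spurious attractor at every small noise level.

**Related Work.** Local stability analyses include [1, 2] and Follow-the-Ridge [3], which also treats general-sum games with an invertible follower Hessian. The payoff-based leaders of [4, 5] face a single-valued, regular response.

For nonconvex followers, [6, 7] impose a Morse or Morse–Bott condition at every leader action. Bolte et al. [7] show that their condition is not dense, and leave open what happens when the iterates cross the set where it fails. The closest works are [8] and [9]. Jiang et al. [8] smooth a discontinuous leader cost and find stationary points of the smoothed cost. Their consistency results concern points where the original cost is continuous or differentiable. Masiha et al. [9] use Gibbs sampling under a local Polyak–Łojasiewicz condition, which makes the leader's cost Lipschitz, and obtain Goldstein stationarity. In [10], the follower's optimality is relaxed to second-order stationarity. None of these works identifies the attractors in the presence of jumps and singular responses.

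The generic structure of the equilibria themselves goes back to Mirrlees [11]. See [12, 13] for a one-dimensional leader and [14] for Nash equilibria. Such information does not control the attractors: the game in Example 2 has a single, nondegenerate equilibrium.

Several ingredients are borrowed. The logit response and its link to noisy gradient play are from [15, 16], and the covariance formula (3) is standard [17]. Lemma 3 adapts the principle that conic isotropic sets lie in conormal bundles [18, Ch. 8]. Kergin interpolation was used to handle colliding points in [19]. Escape from saddles by noise goes back to [20, 21].

**Organization.** Section 2 sets up the problem and states Theorem 1. Section 3 proves it and analyzes the stochastic rule. Section 4 gives examples and Section 5 concludes. Appendix A states the classical facts we use.

## 2 Preliminaries

The leader chooses $x\in X$ and the follower chooses $y\in Y$. Both sets are compact, connected, smooth submanifolds of Euclidean spaces, without boundary, of dimensions $m,n\ge1$. The torus game of [1] is an instance. A *game* is a pair $(f,g)$ of $C^\infty$ functions on $X\times Y$, the costs of the leader and the follower. Games carry the $C^\infty$ topology. We write $\mu(\phi)$ for $\int\phi\,d\mu$.

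### 2.1 Stackelberg Games

Let $R(x)=\arg\min_y g(x,y)$ and $\Phi(x)=\min_{y\in R(x)}f(x,y)$. The function $\Phi$ is lower semicontinuous, so it has a minimizer.

**Definition 1 (Local Stackelberg Equilibrium).** A pair $(x^*,y^*)$ is a local Stackelberg equilibrium if $x^*$ is a local minimizer of $\Phi$, $y^*\in R(x^*)$, and $f(x^*,y^*)=\Phi(x^*)$.

We call such a pair an *equilibrium* for short. The follower's response is globally optimal, and ties are broken in the leader's favor. The dynamics below make no use of this convention.

Suppose $y_j\in R(\bar x)$ and $\nabla_y^2g(\bar x,y_j)\succ0$. Then $y_j$ extends to a smooth branch $r_j(x)$ of local minimizers. Put $F_j(x)=f(x,r_j(x))$ and $G_j(x)=g(x,r_j(x))$. Along the branch,

$$\nabla G_j=\nabla_xg,\qquad \nabla F_j=\nabla_xf-\nabla_{xy}^2g\,(\nabla_y^2g)^{-1}\nabla_yf. \tag{1}$$

The second expression is the leader's gradient in [1].

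**Leader-Follower Timescale Separation.** While $x$ is held fixed, the follower runs

$$dy=-\nabla_yg(x,y)\,dt+\sqrt{2\epsilon}\,dB, \tag{2}$$

where $B$ is Brownian motion on $Y$. The stationary law is the logit response $\pi_{x,\epsilon}\propto e^{-g(x,y)/\epsilon}dy$. A slow leader therefore has expected cost $\Phi_\epsilon(x)=\pi_{x,\epsilon}(f(x,\cdot))$, whose gradient is

$$\nabla\Phi_\epsilon(x)=\pi_{x,\epsilon}(\nabla_xf)-\epsilon^{-1}\operatorname{Cov}_{\pi_{x,\epsilon}}(f,\nabla_xg). \tag{3}$$

The leader's limiting dynamics are $\dot x=-\nabla\Phi_\epsilon(x)$. Where the best response is unique and nondegenerate, (3) converges to the gradient $\nabla F_j$ in (1) as $\epsilon\to0$, by Lemma 1 below.

**Overview of Analysis Techniques.** Laplace's method describes $\Phi_\epsilon$ near nondegenerate best responses. The difficulty is to exclude approximate critical points near singular ones without classifying the singularities. We view the covariance in (3) as a signed measure and compress it to boundedly many atoms. Interpolation turns this measure into a covector on a space of Taylor polynomials. All limits of such covectors are conormal to finitely many submanifolds that do not depend on the game. Transversality then forces $\operatorname{Var}(f)=O(\epsilon)$ at approximate critical points, and a dimension count excludes the singularities.

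### 2.2 Stable Critical Points and Their Implications

Let $\mathcal Q$ be the space of polynomials on the ambient space of $X\times Y$ of degree at most $d_0$. Here $d_0$ is a sufficiently large number depending only on $m$ and $n$.

**Theorem 1.** *There is an open and dense set $\mathcal G$ of games with the following properties. For every game $(f,g)$, we have $(f+\phi,g+\psi)\in\mathcal G$ for Lebesgue-almost every $(\phi,\psi)\in\mathcal Q^2$. Each game in $\mathcal G$ has finitely many equilibria, with distinct leader actions, and has constants $c,C,\epsilon_0>0$ such that the following hold for all $0<\epsilon<\epsilon_0$.*

*(a) If $|\nabla\Phi_\epsilon(x)|\le c$, then every eigenvalue of $\nabla^2\Phi_\epsilon(x)$ has modulus at least $c$.*

*(b) If in addition $\nabla^2\Phi_\epsilon(x)\succ0$, then for some equilibrium $(x^*,y^*)$,*

$$\operatorname{dist}(x,x^*)+|\Phi_\epsilon(x)-f(x^*,y^*)|\le C\big(\epsilon\log(1/\epsilon)+|\nabla\Phi_\epsilon(x)|\big).$$

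*(c) For each equilibrium $(x^*,y^*)$, the dynamics $\dot x=-\nabla\Phi_\epsilon(x)$ have exactly one stable critical point $x^*_\epsilon$ within $C\epsilon\log(1/\epsilon)$ of $x^*$. They have no other stable critical points. The best response to $x_\epsilon^*$ is unique and tends to $y^*$, and $\pi_{x_\epsilon^*,\epsilon}\to\delta_{y^*}$, as $\epsilon\to0$.*

By (c), the action $x_\epsilon^*$ secures the equilibrium cost in the limit even if ties are broken against the leader, as they are in [1].

**Corollary 1.** *For a game in $\mathcal G$ and $\epsilon<\epsilon_0$, the leader's dynamics converge to one of the points $x_\epsilon^*$ from almost every initialization. The asymptotic exponential rate is at least $c$.*

*Proof.* By (a), $\Phi_\epsilon$ is a Morse function on a compact manifold. Every trajectory converges to a critical point, and the stable manifolds of the non-minima have measure zero. Now apply (a) and (c). ∎

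**Remark 1.** The results cover several followers who play a potential game with potential $g$. If each runs noisy gradient play on its own cost, their joint action obeys (2) on the product of their action spaces.

## 3 Convergence Analysis

We first prove the conclusions of Theorem 1 for a class of games called regular. We then show that such games are generic, and finally treat the stochastic rule.

### 3.1 Learning Stackelberg Solutions in Regular Games

**Definition 2 (Critical Sequence).** A critical sequence for $(f,g)$ consists of games $(f_k,g_k)\to(f,g)$, noise levels $\epsilon_k\to0$ and points $x_k\to\bar x$ such that $\nabla\Phi_k(x_k)\to0$ and $\pi_k\to p$ weakly. Here $\Phi_k$ and $\pi_k$ denote $\Phi_{\epsilon_k}$ and $\pi_{x_k,\epsilon_k}$ in the $k$-th game. Its limit is $(\bar x,p)$. A *limit pair* is the limit of a critical sequence in which every game equals $(f,g)$.

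The measure $p$ is supported on $R(\bar x)$. Suppose $R(\bar x)=\{y_1,\dots,y_l\}$, and write $p_j=p(\{y_j\})$. We call $j$ *played* if $p_j>0$ and *dormant* otherwise. Let $I$ be the set of played indices, and $\Delta_I$ the relatively open probability simplex on $I$.

**Definition 3 (Nondegenerate Pair).** The pair $(\bar x,p)$ is nondegenerate if the following hold.

1. $R(\bar x)$ is finite, each $\nabla_y^2g(\bar x,y_j)$ is positive definite, and the vectors $\nabla G_j(\bar x)$ are affinely independent. Thus $M=\{G_1=\dots=G_l\}$ is locally a manifold of dimension $m-l+1$.
2. $(\bar x,p)$ is a nondegenerate critical point of $L(x,q)=\sum_{i\in I}q_iF_i(x)$ on $M\times\Delta_I$. Thus the played $F_i(\bar x)$ are equal, and there are unique multipliers with
$$\sum_{i\in I}p_i\nabla F_i(\bar x)=\sum_{j=1}^l\lambda_j\nabla_xg(\bar x,y_j),\qquad\sum_{j=1}^l\lambda_j=0. \tag{4}$$
3. For every dormant $j$, both $\lambda_j$ and the gap $\theta_j=F_j(\bar x)-L(\bar x,p)$ are nonzero.

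**Definition 4 (Regular Game).** A game is regular if (R1) for every $x$, the family $(\nabla_xg(x,y))_{y\in R(x)}$ is affinely independent, and (R2) every limit pair is nondegenerate.

Given $R(\bar x)=\{y_1,\dots,y_l\}$, choose a smooth partition of unity $\chi_1,\dots,\chi_l$ on $Y$ with $\chi_j=1$ near $y_j$. Define the following functions of $x$:

$$q_j=\pi_{x,\epsilon}(\chi_j),\qquad F_j^\epsilon=\frac{\pi_{x,\epsilon}(\chi_jf)}{q_j},\qquad G_j^\epsilon=-\epsilon\log\Big(\epsilon^{-n/2}\!\int\chi_je^{-g/\epsilon}dy\Big).$$

Then $q_j\propto e^{-G_j^\epsilon/\epsilon}$ and $\Phi_\epsilon=\sum_jq_jF_j^\epsilon$. Differentiation gives

$$\nabla\Phi_\epsilon=\sum_jq_j\nabla F_j^\epsilon-\sum_j\lambda_j^\epsilon\nabla G_j^\epsilon,\qquad \lambda_j^\epsilon=\frac{q_j(F_j^\epsilon-\Phi_\epsilon)}{\epsilon},\qquad\sum_j\lambda_j^\epsilon=0. \tag{5}$$

**Lemma 1.** *If $\nabla_y^2g(\bar x,y_j)\succ0$, then $F_j^\epsilon-F_j$ and $G_j^\epsilon-G_j$ are $O(\epsilon)$ in $C^3$ near $\bar x$, uniformly over nearby games.*

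*Proof.* The Morse lemma with parameters gives coordinates $z$ around $r_j(x)$ in which $g=G_j(x)+|z|^2$. On the rest of $\operatorname{supp}\chi_j$, the difference $g-G_j$ is bounded below by a positive constant. Hence, for $\phi\in\{1,f\}$,

$$\epsilon^{-n/2}e^{G_j/\epsilon}\int\chi_j\phi\,e^{-g/\epsilon}dy=\int a_\phi(x,\sqrt\epsilon z)\,e^{-|z|^2}dz$$

up to an error that is exponentially small in $C^3$. Here $a_\phi$ is smooth and compactly supported in $z$, with $a_1(x,0)>0$ and $a_f(x,0)=F_j(x)a_1(x,0)$. Expand $a_\phi$ and its $x$-derivatives in $z$. The linear terms integrate to zero, and the remainders are $O(\epsilon)$. ∎

**Lemma 2.** *Let $(\bar x,p)$ be nondegenerate for $(f,g)$. Let $(f_k,g_k)\to(f,g)$, and let $(\bar x_k,p^k)\to(\bar x,p)$ be limit pairs of these games. Then $(\bar x_k,p^k)$ is nondegenerate for large $k$. If all the games equal $(f,g)$, it equals $(\bar x,p)$ for large $k$.*

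*Proof.* For large $k$, all best responses to $\bar x_k$ lie on the $l$ perturbed branches, whose gradients $\nabla G_j^k$ are affinely independent. Fix such a $k$, and let $\epsilon\to0$ in (5) along a sequence defining $(\bar x_k,p^k)$. By Lemma 1 and affine independence, $\lambda^\epsilon$ has a limit $\lambda^k$, and

$$\sum_jp_j^k\nabla F_j^k=\sum_j\lambda_j^k\nabla G_j^k,\qquad p_j^k\Big(F_j^k-\sum_ip_i^kF_i^k\Big)=0\quad\text{for all }j.$$

If branch $j$ is not a best response, then $q_j$ is exponentially small, so $p_j^k=\lambda_j^k=0$.

Now let $k\to\infty$. Then $p^k\to p$ and $\lambda^k\to\lambda$. Every $j$ has $p_j\ne0$ or $\lambda_j\ne0$, so eventually all $l$ branches are best responses. For dormant $j$, the condition $\theta_j\neq0$ forces $p_j^k=0$. Thus $(\bar x_k,p^k)$ is a critical point of the perturbed $L$ on the perturbed $M\times\Delta_I$. The remaining conditions of Definition 3 are open. The last claim holds because nondegenerate critical points are isolated. ∎

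**Proposition 1.** *A regular game has finitely many equilibria, with distinct leader actions, and satisfies (a)–(c) of Theorem 1.*

*Proof.* The limit pairs form a compact set by a diagonal argument, and they are isolated by Lemma 2. So there are finitely many.

*Step 1: the Hessian.* Take a critical sequence in the fixed game, with limit $(\bar x,p)$, and number the responses so that $1\in I$. By (5), $\lambda^\epsilon\to\lambda$. For dormant $j$, the formula for $\lambda_j^\epsilon$ then gives

$$q_j=\epsilon\big(\lambda_j/\theta_j+o(1)\big). \tag{6}$$

In particular, $\lambda_j$ and $\theta_j$ have the same sign.

Use coordinates $u_j=G_j^\epsilon-G_1^\epsilon$ for $j\ge2$, completed by fixed coordinates $v\in\mathbb R^{m-l+1}$ that vanish at $\bar x$. These charts converge in $C^3$. Since $\nabla\Phi_\epsilon\to0$, the coordinate Hessian differs from the Riemannian one by $o(1)$. In these coordinates,

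$$\partial_{u_i}q_j=-\epsilon^{-1}q_j(\mathbf 1_{i=j}-q_i),\quad \partial_{u_i}\Phi_\epsilon=\sum_jq_j\partial_{u_i}F_j^\epsilon-\lambda_i^\epsilon,\quad \partial_v\Phi_\epsilon=\sum_jq_j\partial_vF_j^\epsilon. \tag{7}$$

Differentiate again. Since $\lambda^\epsilon$ and $\nabla\Phi_\epsilon$ are bounded along the sequence,

$$\begin{aligned}
\partial_v^2\Phi_\epsilon&=\textstyle\sum_jq_j\partial_v^2F_j^\epsilon,\\
\partial_{u_i}\partial_v\Phi_\epsilon&=-\epsilon^{-1}q_i(\partial_vF_i^\epsilon-\partial_v\Phi_\epsilon)+O(1),\\
\partial_{u_i}\partial_{u_j}\Phi_\epsilon&=\epsilon^{-1}\big(\mathbf 1_{i=j}\lambda_i^\epsilon+O(q_i+q_j+\epsilon)\big).
\end{aligned}$$

Call this Hessian $H$. Let $D$ be diagonal, with entry $1$ on $v$, entry $\epsilon$ on each played $u_i$, and entry $\sqrt\epsilon$ on each dormant $u_j$. Using (6),

$$DHD\ \to\ H_0=\begin{pmatrix}\sum_ip_i\partial_v^2F_i&A\\A^\top&0\end{pmatrix}\oplus\operatorname{diag}(\lambda_j)_{j\notin I},$$

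where $A$ has columns $-p_i\partial_vF_i$ for $i\in I\setminus\{1\}$. The first block is the Hessian of $L$ in the coordinates $v$ and $\log(q_1/q_i)$. Hence $H_0$ is invertible, and $H^{-1}=D(DHD)^{-1}D$ is bounded.

If (a) failed for every choice of constants, compactness would give a critical sequence along which an eigenvalue tends to zero. This proves (a).

Moreover, $H\succ0$ eventually if $H_0\succ0$, and otherwise $H$ eventually has a negative eigenvalue. We have $H_0\succ0$ exactly when $I=\{1\}$, $\partial_v^2F_1\succ0$, and $\lambda_j,\theta_j>0$ for all $j\ge2$. Call such a limit pair *stable*.

*Step 2: stable pairs are the equilibria.* Consider a stable pair, in the limiting coordinates $u_j=G_j-G_1$. Near $\bar x$, the branch $r_1$ is a best response exactly when $u\ge0$. There,

$$\Phi=F_1\ge F_1(\bar x)+c'\Big(\sum_ju_j+|v|^2\Big)$$

for some $c'>0$. Elsewhere near $\bar x$ we have $\Phi\ge F_1(\bar x)+\frac12\min_j\theta_j$. So $\bar x$ is a strict local minimizer of $\Phi$, and $(\bar x,y_1)$ is the only equilibrium with this leader action.

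Conversely, let $(x^*,y^*)$ be an equilibrium. By (R1), there is a direction in which $g(\cdot,y^*)$ has a strictly smaller derivative at $x^*$ than $g(\cdot,y)$ for every other $y\in R(x^*)$. As $x$ approaches $x^*$ along the ray in this direction, all best responses tend to $y^*$. Letting $x$ approach slowly relative to $\epsilon$ gives the first of the following two facts. The second holds because limits of logit responses are supported on best responses.

$$\Phi_\epsilon(x'_\epsilon)\to\Phi(x^*)\ \text{ for some }x'_\epsilon\to x^*;\qquad \liminf\Phi_{\epsilon}(x_\epsilon)\ge\Phi(x)\ \text{ whenever }x_\epsilon\to x. \tag{8}$$

By (8), the minimizers of $\Phi_\epsilon+\operatorname{dist}(\cdot,x^*)^4$ on a small closed ball around $x^*$ converge to $x^*$. At these points $\nabla\Phi_\epsilon\to0$ and $\nabla^2\Phi_\epsilon\succeq-o(1)$, so the Hessian is positive definite by (a). By Step 1, $x^*$ belongs to a stable pair. This also proves that there are finitely many equilibria.

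*Step 3: location and count.* Take a critical sequence with positive definite Hessians. Its limit is stable. Since $u_j=\epsilon\log(q_1/q_j)$, equation (6) gives

$$u_j=\epsilon\log\frac{\theta_j}{\lambda_j\epsilon}+o(\epsilon),\qquad j\ge2. \tag{9}$$

By (7), $\partial_v\Phi_\epsilon=\partial_vF_1(0,v)+O(\epsilon\log(1/\epsilon))$. Because $\partial_v^2F_1\succ0$, we get $|v|=O(\epsilon\log(1/\epsilon)+|\nabla\Phi_\epsilon|)$. Also $\Phi_\epsilon=F_1+O(\epsilon)$. These estimates hold along every such sequence, so (b) follows by compactness, as (a) did.

Each equilibrium action $x^*$ is a strict local minimizer of $\Phi$. By (8), $\Phi_\epsilon$ has a local minimizer converging to $x^*$. Suppose there were two, along some sequence $\epsilon\to0$. Both satisfy (9), and so does the segment joining them in the $(u,v)$ chart. Then (6) holds uniformly on the segment, and the gradient (7) tends to zero there. By Step 1, the coordinate Hessian is positive definite on the whole segment. So the segment cannot contain two critical points.

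By (a) and (b), there are no other stable critical points. Finally, (9) gives $G_j-G_1=u_j+O(\epsilon)>0$ at $x_\epsilon^*$ for $j\ge2$, so $r_1(x^*_\epsilon)$ is the only best response. This proves (c). ∎

By (9), the order $\epsilon\log(1/\epsilon)$ is exact whenever the follower has a tie at the equilibrium.

### 3.2 Regular Games Are Generic

Put $N=2(m+n+4)$ and $d=2N-1$. For $l\le m+2$, let $E^{(i)}$ be the space of $l$-tuples $P=(P_1,\dots,P_l)$ of polynomials on $\mathbb R^n$ of degree at most $d+i$, and let $E=E^{(0)}$. Let $E_0\subset E$ consist of the tuples with all $\nabla P_j(0)=0$ and all $P_j(0)$ equal. It has codimension $ln+l-1$.

Weights $w_{ja}\in\mathbb R$ and points $z_{ja}\in\mathbb R^n$, for $j\le l$ and $a\le N$, define a covector $\xi_{w,z}\in E^*$ by $\xi_{w,z}(Q)=\sum w_{ja}Q_j(z_{ja})$.

Let $\mathcal C$ be the set of $(P,\xi)\in E_0\times E^*$ with the following property. There is $K$ such that, for every $\tau>0$, some $w$, $z$, $\tilde P\in E$ and $\beta\in\mathbb R$ satisfy

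$$\begin{gathered}
|\tilde P-P|\le\tau,\qquad |z_{ja}|\le\tau,\qquad |\xi_{w,z}-\xi|\le\tau,\qquad\sum w_{ja}=0,\\
\sum|w_{ja}|\,|\tilde P_j(z_{ja})-\beta|\le\tau,\qquad\sum|w_{ja}|\,|\nabla\tilde P_j(z_{ja})|\le K.
\end{gathered}\tag{10}$$

The weights may be unbounded as $\tau\to0$. The set $\mathcal C$ is semialgebraic and does not depend on the game.

**Lemma 3.** *There is a finite family $\mathcal S_0$ of smooth semialgebraic submanifolds of $E_0$ such that every $(P,\xi)\in\mathcal C$ has $P\in S$ and $\xi|_{T_PS}=0$ for some $S\in\mathcal S_0$. The ranks of the Hessians $\nabla^2P_j(0)$ are constant on each $S$.*

*Proof.* We first show that $\xi(t)(\dot P(t))=0$ along every smooth semialgebraic curve $(P(t),\xi(t))$ in $\mathcal C$. Suppose instead that it is nonzero throughout an interval. By Fact 1, choose $K$ semialgebraically in $t$, and the data in (10) semialgebraically in $(t,\tau)$. Put $e_{ja}=\tilde P_j(z_{ja})-\beta$.

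By Fact 2, we may shrink the interval and the range of $\tau$ so that $|\partial_tu|\le C|u|$ whenever $u$ is an $e_{ja}$, a coordinate of a $z_{ja}$, or a coefficient of $\tilde P-P$. Differentiate $e_{ja}$ in $t$, multiply by $w_{ja}$, and sum. The term $\partial_t\beta$ cancels because the weights sum to zero, leaving

$$\sum w_{ja}\,\partial_te_{ja}=\xi_{w,z}(\partial_t\tilde P)+\sum w_{ja}\nabla\tilde P_j(z_{ja})\cdot\partial_tz_{ja}.$$

By (10), the left side is at most $C\tau$ in modulus, and the last sum is at most $CK\tau$. The middle term tends to $\xi(\dot P)$ as $\tau\to0$. This is a contradiction.

Now take a cell decomposition of $E\times E^*$, with the coordinates of $E$ first, compatible with $\mathcal C$ and with the Hessian ranks. Each cell of $\mathcal C$ projects submersively onto a cell $S\subset E_0$. Every vector in $T_PS$ therefore lifts to a smooth semialgebraic curve in $\mathcal C$ through $(P,\xi)$, and so is annihilated by $\xi$. ∎

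Fix a finite atlas of $Y$. For distinct points $\mathbf y=(y_1,\dots,y_l)$, each in a chosen chart, let $J^{(i)}(x,\mathbf y)\in E^{(i)}$ list the Taylor polynomials at $0$ of $z\mapsto g(x,y_j+z)$. Write $J=J^{(0)}$.

For a semialgebraic submanifold $S\subset E^{(i)}$, let $S^+$ be the set of $Q\in E^{(i+1)}$ whose truncation $P$ lies in $S$ and for which $(\partial_{v_j}Q_j)_j\in T_PS$ for some $(v_1,\dots,v_l)\ne0$. Define $\mathcal S_{i+1}$ by splitting each $S^+$, for $S\in\mathcal S_i$, into finitely many smooth cells.

Call $g$ *transverse* if $J^{(i)}$ is transverse to every member of $\mathcal S_i$, for all $l\le m+2$, all $i\le m+ln+1$ and all choices of charts. Take $d_0$ so large that $\mathcal Q$ realizes arbitrary jets of these orders at any $m+2$ distinct points. By Fact 3, for every $g$, the function $g+\psi$ is transverse for almost every $\psi\in\mathcal Q$.

**Lemma 4.** *Let $g$ be transverse.*

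*(i) If $(J(x,\mathbf y),\xi)\in\mathcal C$ and $\xi\circ dJ(x,\mathbf y)=0$, then $\xi=0$.*

*(ii) Condition (R1) holds.*

*(iii) There are finitely many submanifolds of the spaces $X\times Y^l$, called sheets, with the following properties. Each projects to $X$ by an immersion. On each, the ranks of $\nabla_y^2g(x,y_j)$ are constant, and if one is less than $n$, the sheet has dimension at most $m-l$. Whenever $(J(x,\mathbf y),\xi)\in\mathcal C$, the covector $\xi\circ dJ$ annihilates the tangent space of some sheet through $(x,\mathbf y)$.*

*Proof.* In (i), $\xi$ annihilates both the image of $dJ$ and the space $T_PS$ from Lemma 3. These span $E$.

For (ii), take $l\le m+2$ distinct critical points of $g(x,\cdot)$ with a common value, and weights $w_j$ summing to zero. The covector $\xi(Q)=\sum w_jQ_j(0)$ satisfies $(J,\xi)\in\mathcal C$ and $\xi\circ dJ=(\sum w_j\nabla_xg(x,y_j),0)$. By (i), these gradients are affinely independent. So $g(x,\cdot)$ has at most $m+1$ critical points on any level, and (R1) follows.

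For (iii), let $S\in\mathcal S_i$ and consider the submanifold $\Sigma=(J^{(i)})^{-1}(S)$. The projection $\Sigma\to X$ fails to be an immersion exactly on the relatively closed set $(J^{(i+1)})^{-1}(S^+)$, which is a finite union of submanifolds.

This set has no interior in $\Sigma$. Otherwise the projection would have constant rank less than $\dim\Sigma$ on some open set, and a fiber would contain a curve. That gives a nonconstant curve of critical points of $g(x,\cdot)$, necessarily on one level, which we have just excluded. Hence these submanifolds have smaller dimension than $\Sigma$.

Start with $i=0$, keep the open part of $\Sigma$ where the projection is an immersion, and repeat on the remaining submanifolds. The dimension drops each time, so each $J^{-1}(S)$ with $S\in\mathcal S_0$ splits into finitely many sheets. Lemma 3 gives the statements about ranks and about $\xi\circ dJ$. If a Hessian is singular on $S$, then $S$ has codimension at least $ln+l$, so $\dim J^{-1}(S)\le m-l$. ∎

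The next lemma connects smooth games to $\mathcal C$. Suppose $g$ is transverse, $g_k\to g$, $x_k\to\bar x$ and $R(\bar x)=\{y_1,\dots,y_l\}$. Functions with index $k$ are evaluated at $x_k$, and $h_k=g_k-\min_yg_k$. For a function $\phi$ defined near $R(\bar x)$, let $\mathcal T\phi\in E$ list its Taylor polynomials at the points $y_j$.

**Lemma 5.** *Let $\nu_k=\sum_{j\le l,\,a\le N}w_{ja}\delta_{y_j+z_{ja}}$ have total mass zero, where $w,z$ depend on $k$ and $z\to0$. Put $\xi_k=\xi_{w,z}$.*

*(i) If $\phi_k\to\phi$ smoothly near $R(\bar x)$, then $\nu_k(\phi_k)=\xi_k(\mathcal T\phi)+o(|\xi_k|)$.*

*(ii) If $\xi_k\to\xi$, $|\nu_k|(h_k)\to0$ and $|\nu_k|(|\nabla_yg_k|)$ is bounded, then $(J(\bar x,\mathbf y),\xi)\in\mathcal C$.*

*(iii) If $|\xi_k|=1$, then $|\nu_k|(h_k+|\nabla_yg_k|)+|\nu_k(\nabla_xg_k)|$ does not tend to zero.*

*Proof.* We may merge coinciding atoms and pad with zero weights. For each $j$, apply Kergin interpolation (Fact 4) with the nodes $z_{j1},\dots,z_{jN}$, each listed twice. The interpolants of $\phi_k$ have degree at most $d$, match its values and gradients at the atoms, and converge to $\mathcal T\phi$. This proves (i).

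For (ii), take $\tilde P$ in (10) to be the interpolants of $g_k$, and take $\beta=\min_yg_k$.

Suppose the quantity in (iii) tends to zero, and pass to a subsequence with $\xi_k\to\xi\ne0$. By (ii), $(J,\xi)\in\mathcal C$. The partial derivatives of $J$ in $x$ are the tuples $\mathcal T\partial_xg$. Those in $y_j$ are the tuples $\mathcal T(\chi_j\partial_yg)$. By (i), $\xi$ annihilates all of them, contradicting Lemma 4(i). ∎

We can now control every critical sequence, whatever singularities it approaches.

**Proposition 2.** *Let $g$ be transverse and $f$ arbitrary. Along any critical sequence with limit $(\bar x,p)$, the following hold.*

*(i) $\operatorname{Var}_{\pi_k}(f_k)=O(\epsilon_k)$.*

*(ii) For played $i$, the derivative $\nabla_yf(\bar x,y_i)$ annihilates $\ker\nabla_y^2g(\bar x,y_i)$.*

*(iii) For some sheet $\Sigma$, the point $(\bar x,\mathbf y,p)$ is critical for $\sum_{i\in I}q_if(x,y_i)$ on $\Sigma\times\Delta_I$.*

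*Proof.* For a smooth vector field $V$ and function $\phi$ on $Y$, integration by parts gives

$$\pi_k(\phi\,Vg_k)=\epsilon_k\,\pi_k(\operatorname{div}(\phi V)). \tag{11}$$

Taking $V=\nabla_yg_k$ and $\phi=1$ shows that $\pi_k(|\nabla_yg_k|^2)=O(\epsilon_k)$.

Let $A_k=\{h_k\le\epsilon_k^{2/3}\}$. These sets eventually lie in any neighborhood of $R(\bar x)$. Since the $h_k$ are uniformly Lipschitz, $\int e^{-h_k/\epsilon_k}dy\ge c'\epsilon_k^n$. Hence $\pi_k(Y\setminus A_k)$ decays faster than any power of $\epsilon_k$. Let $\bar f_k$ be the conditional mean of $f_k$ on $A_k$, and define

$$\nu_k=\epsilon_k^{-1}(f_k-\bar f_k)\mathbf 1_{A_k}\pi_k,\qquad s_k=\nu_k(f_k)=\epsilon_k^{-1}\operatorname{Var}_{\pi_k}(f_k)+o(1).$$

The measure $\nu_k$ has total mass zero. By (3) and the Cauchy–Schwarz inequality,

$$\nu_k(\nabla_xg_k)\to p(\nabla_xf),\qquad|\nu_k|(h_k)\le\epsilon_k^{1/6}\sqrt{s_k},\qquad|\nu_k|(|\nabla_yg_k|)\le C\sqrt{s_k}. \tag{12}$$

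Consider the functions $1$, $f_k$, $h_k$, $|\nabla_yg_k|$ and the $m+n$ first partial derivatives of $g_k$. Near each $y_j$, Carathéodory's theorem replaces each of the positive and negative parts of $\nu_k$ by at most $m+n+4$ atoms in $A_k$, preserving the integrals of these functions. The resulting measure has the form in Lemma 5 and still satisfies (12). Let $\xi_k$ be its covector.

By Lemma 5(i), $s_k\le C|\xi_k|$. If $|\xi_k|\to\infty$ along a subsequence, divide the atomic measures by $|\xi_k|$. All three quantities in (12) then tend to zero, contradicting Lemma 5(iii). So $\xi_k$ and $s_k$ are bounded, which proves (i). In particular, the played values $f(\bar x,y_i)$ are equal.

Let $V$ be a vector field equal to a constant $v$ in the chart near $y_j$, and zero near the other best responses. By (11) and (i),

$$\nu_k(Vg_k)=\pi_k\big(Vf_k+(f_k-\bar f_k)\operatorname{div}V\big)+o(1)\ \to\ p_j\,\partial_vf(\bar x,y_j). \tag{13}$$

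Applying (11) with $\phi=Vg_k$ also gives

$$\nu_k(Vg_k)^2\le s_k\,\epsilon_k^{-1}\pi_k\big((Vg_k)^2\big)=s_k\big(p_j\nabla_y^2g(\bar x,y_j)[v,v]+o(1)\big).$$

For $v$ in the kernel the right side tends to zero, which proves (ii).

Finally, pass to a subsequence with $\xi_k\to\xi$. By Lemma 5(ii), $(J,\xi)\in\mathcal C$. By Lemma 5(i), (12) and (13), the covector $\xi\circ dJ$ is the differential of $\sum_jp_jf(x,y_j)$. Lemma 4(iii) gives criticality along a sheet. Equality of the played values gives criticality along $\Delta_I$. ∎

**Proposition 3.** *Let $g$ be transverse and $f_0$ smooth. For almost every $f\in f_0+\mathcal Q$, all games in a neighborhood of $(f,g)$ are regular.*

*Proof.* We first show that, for almost every $f$, the limit of every critical sequence is nondegenerate. The values and first derivatives of $f$ at the distinct points $(x,y_j)$ can be varied independently. We apply Fact 3 to countably many local systems of equations, all determined by $g$ and affine in $f$.

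*Played responses.* Criticality in Proposition 2(iii) consists of as many equations as unknowns. They depend surjectively on the played values of $f$ and on $\nabla_xf$, because the sheet immerses into $X$ and each $q_i>0$. Surjectivity is kept if we add one equation of either of the following kinds:

- $f(x,y_j)=\sum_{i\in I}q_if(x,y_i)$ for a dormant $j$;
- $\partial_vf(x,y_i)=0$ for a played $i$, where $v$ is a local smooth nonzero section of $\ker\nabla_y^2g(x,y_i)$.

Such a section exists whenever the Hessian is singular, since its rank is constant on the sheet. For almost every $f$, the enlarged systems have no solutions. By Proposition 2(ii), every played response then has a positive definite Hessian. Also, every dormant response has a nonzero gap $\theta_j=f(\bar x,y_j)-p(f)$.

*Dormant responses.* Consider (5) along the critical sequence. Each probability measure $\chi_j\pi_k/q_j$ concentrates at $y_j$, whether or not $y_j$ is degenerate. Thus $F_j^\epsilon\to f(\bar x,y_j)$ and $\nabla G_j^\epsilon\to\nabla_xg(\bar x,y_j)$. The analogue of (3) for this measure gives $\nabla F_j^\epsilon=o(1/\epsilon)$.

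For dormant $j$, we have $q_j(F_j^\epsilon-\Phi_\epsilon)^2\le\operatorname{Var}_{\pi_k}(f_k)$. So $q_j=O(\epsilon)$ by Proposition 2(i), and $q_j\nabla F_j^\epsilon\to0$. For played $i$, Lemma 1 applies. By (R1), $\lambda^\epsilon$ converges, and its limit satisfies (4).

By (1), the first equation in (4) and the equality of the played values form $m+|I|-1$ smooth equations that depend surjectively on $f$. If a dormant response were degenerate, the unknowns $(\bar x,\mathbf y)$, $p$ and $\lambda$ would range over a manifold of dimension at most

$$(m-l)+(|I|-1)+(l-1)=m+|I|-2.$$

For almost every $f$ this is impossible. So condition 1 of Definition 3 holds.

*The remaining conditions.* Now $\bar x$ ranges over a manifold $M$ of dimension $m-l+1$. If $\lambda_j=0$ for a dormant $j$, there are again only $m+|I|-2$ unknowns, so this is excluded too. Finally, $dL$ depends surjectively on $f$, so $L$ has only nondegenerate critical points for almost every $f$. This proves the claim.

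*Nearby games.* Fix such an $f$, and suppose that irregular games $(f_k,g_k)$ converge to $(f,g)$.

If (R1) fails along a subsequence, there is an affine dependence among at most $m+2$ best responses at points $x_k$, which we may assume converge. It defines a nonzero atomic measure $\nu_k$ of mass zero with $\nu_k(\nabla_xg_k)=0$. Both $h_k$ and $\nabla_yg_k$ vanish on its support. Its covector is nonzero, because polynomials of degree $d$ take arbitrary values at $N$ distinct points. Normalizing it contradicts Lemma 5(iii).

Otherwise, the games have degenerate limit pairs, which converge along a subsequence. By a diagonal argument, their limit is the limit of a critical sequence for $(f,g)$, and so is nondegenerate. This contradicts Lemma 2. ∎

*Proof of Theorem 1.* Let $\mathcal G$ be the interior of the set of regular games. Proposition 3 and Fubini's theorem give the statement about polynomial perturbations, and hence density. Proposition 1 gives the rest. ∎

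### 3.3 Learning Stackelberg Equilibria: Two-Timescale Analysis

We now let the noise vanish during play. In round $k$, the leader holds $x_k$ fixed. The follower continues (2) at level $\epsilon_k$ for time $2T_k$, and its actions at times $T_k$ and $2T_k$ are $y_k$ and $y_k'$. The leader computes

$$\omega_k=\nabla_xf(x_k,y_k)-\frac{f(x_k,y_k)-f(x_k,y_k')}{2\epsilon_k}\big(\nabla_xg(x_k,y_k)-\nabla_xg(x_k,y_k')\big)$$

and updates

$$x_{k+1}=\exp_{x_k}\!\big(-\gamma_k(\omega_k+\zeta_k)\big). \tag{14}$$

Here $\zeta_k$ is an independent uniform unit tangent vector. On a flat torus, $\exp_x(s)=x+s$.

**Assumption 1.** The learning rate is $\gamma_k=k^{-0.54}$. The levels $\epsilon_k$ decrease to zero, and $k^b\epsilon_k$ is eventually nondecreasing, where $b=1/4000$. The waiting times satisfy $T_k\ge\exp(\epsilon_k^{-3})\log k$.

**Theorem 2.** *Consider a game in $\mathcal G$ under Assumption 1. From any initialization, almost surely there is an equilibrium $(x^*,y^*)$ such that $\pi_{x_k,\epsilon_k}\to\delta_{y^*}$ and*

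$$\operatorname{dist}(x_k,x^*)+|\Phi_{\epsilon_k}(x_k)-f(x^*,y^*)|=O\big(\epsilon_k\log(1/\epsilon_k)\big).$$

The schedules do not depend on the game. Taking $\epsilon_k=k^{-b}$ gives the rate $O(k^{-b}\log k)$ in leader updates, in every dimension. We have not optimized $b$. Taking $\epsilon_k=(\log(k+1))^{-1/3}$ instead allows polynomial waiting times.

*Proof.* Throughout, $k$ is large. Write $\Phi_k=\Phi_{\epsilon_k}$ and $H=\nabla^2\Phi_k$. Let $s_k=-\gamma_k(\omega_k+\zeta_k)$, and let $\mathbb E_k$ denote expectation given the history before round $k$. The letter $K$ denotes any quantity that is $O(\epsilon_k^{-20})$, and hence $O(k^{0.005})$.

We have $\nabla^j\Phi_k=O(\epsilon_k^{-j})$ and $|s_k|=O(\gamma_k/\epsilon_k)$. Since $\epsilon_k/\epsilon_{k+1}\le1+1/k$, we also have $\|\Phi_{k+1}-\Phi_k\|_{C^2}\le K/k$.

*The follower.* By Girsanov's formula, the path law of (2) on $[0,t]$ has density

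$$\exp\Big(\frac{g(x,y_0)-g(x,y_t)}{2\epsilon}+\int_0^t\Big(\frac{\Delta_yg}{2}-\frac{|\nabla_yg|^2}{4\epsilon}\Big)ds\Big)$$

with respect to the driftless process. At $t=1/\epsilon$ this is at least $e^{-C/\epsilon^2}$, and the driftless transition density is bounded below. Doeblin's bound therefore puts the law of $(y_k,y_k')$ within $k^{-2}$ of $\pi_{x_k,\epsilon_k}^{\otimes2}$ in total variation. By (3),

$$\mathbb E_ks_k=-\gamma_k\nabla\Phi_k(x_k)+O(k^{-2}).$$

*Leaving saddles.* Let $c$ be as in Theorem 1. Choose a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-c]$ and to $0$ on $[0,\infty)$. Put $\sigma=k^{-0.18}$ and

$$Z=\varphi(H)\nabla\Phi_k,\qquad\rho=\sqrt{\sigma^2+|Z|^2},\qquad W_k=\Phi_k-\epsilon_k^4\rho.$$

The matrix function $H\mapsto\varphi(H)$ has bounded derivatives, so $\nabla^jZ=O(\epsilon_k^{-3j-1})$ for $j\le3$. The functions $W_k$ are uniformly bounded, with $|W_{k+1}-W_k|\le K/k$ and $|\nabla^3W_k|=O(\epsilon_k^{-8}\sigma^{-2})$. For a tangent vector $s$,

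$$\nabla_sZ=\varphi(H)Hs+O(\epsilon_k^{-3}|s||\nabla\Phi_k|). \tag{15}$$

Since $\langle Z,HZ\rangle\le0$, taking $s=\nabla\Phi_k$ gives $\langle\nabla W_k,\nabla\Phi_k\rangle\ge\frac12|\nabla\Phi_k|^2$. Differentiating $\rho$ twice along a geodesic gives

$$\nabla^2W_k[s,s]\le O(\epsilon_k^{-3})|s|^2-\epsilon_k^4\sigma^2\rho^{-3}|\nabla_sZ|^2.$$

Both $\gamma_k^2$ and $\gamma_k^3/\sigma^2$ are at most $1/k$, so Taylor's formula yields

$$\mathbb E_kW_{k+1}(x_{k+1})\le W_k(x_k)-\frac{\gamma_k}2|\nabla\Phi_k|^2-\frac{\epsilon_k^4\sigma^2}{2\rho^3}\,\mathbb E_k|\nabla_{s_k}Z|^2+\frac Kk. \tag{16}$$

Call round $k$ *good* if $|\nabla\Phi_k(x_k)|\le\sigma$ and $H(x_k)\succ0$. A round that is not good falls into one of two cases.

- If $|\nabla\Phi_k|>\sigma$, the first negative term in (16) has size at least $k^{-0.9}/2$.
- Otherwise, $H$ has an eigenvalue at most $-c$ by Theorem 1(a). Then $\rho\le\sqrt2\sigma$, and (15) gives $\|\nabla Z\|\ge c/2$. The independent centered vector $\zeta_k$ gives $\mathbb E_k|\nabla_{s_k}Z|^2\ge\gamma_k^2c^2/(4m)$. So the second negative term has size at least a constant times $\epsilon_k^4k^{-0.9}$.

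In both cases $W_k(x_k)$ falls by at least $1/k$ in expectation. Since $W_k$ is bounded and $\sum1/k=\infty$, optional stopping shows that good rounds occur infinitely often, almost surely.

*Locking in.* Put $U_k=k^{0.02}|\nabla\Phi_k(x_k)|^2$ and

$$e_{k+1}=2(k+1)^{0.02}\langle H\nabla\Phi_k,\ s_k-\mathbb E_ks_k\rangle.$$

These martingale differences are bounded by $Kk^{-0.52}$, so $\sum e_k$ converges almost surely.

Suppose $U_k\le1$ and $H(x_k)\succ0$. Then $H(x_k)\succeq c$ by Theorem 1(a), and Taylor's formula gives

$$U_{k+1}\le(1-c\gamma_k)U_k+e_{k+1}+Kk^{-0.98}\le\max(U_k,\tfrac14)+e_{k+1}.$$

The least eigenvalue of the Hessian changes by at most $K\gamma_k<c$ in this round, so it stays positive.

Choose a good round so late that $U_k\le\frac14$ and all later sums of consecutive $e_j$ have modulus at most $\frac12$. By induction, $U_k\le\frac34$ and $H(x_k)\succ0$ from then on. Thus $|\nabla\Phi_k(x_k)|\le k^{-0.01}=o(\epsilon_k)$, and Theorem 1(b) gives the stated bound.

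The steps tend to zero and there are finitely many equilibria, so the equilibrium in the bound is eventually constant. Every weak limit of $\pi_{x_k,\epsilon_k}$ belongs to a stable pair, and so equals $\delta_{y^*}$. ∎

## 4 Examples

Both examples have $X=Y=\mathbb R/2\pi\mathbb Z$. In each, the follower's local minimizers are $y=0$ and $y=\pi$, and all its critical points are nondegenerate.

**Example 1 (An Equilibrium at a Jump).** Let

$$f=\sin x-2\cos y,\qquad g=-\cos2y-\tfrac12\sin x\cos y.$$

Then $\Phi=\sin x-2$ where $\sin x\ge0$, and $\Phi=\sin x+2$ elsewhere. The global equilibria are $(0,0)$ and $(\pi,0)$. At these points the leader's gradient (1) equals $\cos x=\pm1$, so neither is a rest point of the dynamics of [1].

At both points $\lambda_2=1$ and $\theta_2=4$. By the argument leading to (9), the noisy dynamics have a stable point near each, with $\sin x=\epsilon\log(4/\epsilon)+o(\epsilon)$. The leader keeps this margin so that the follower rarely visits the unfavorable response.

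**Example 2 (A Spurious Attractor in a Zero-Sum Game).** Let

$$f=-g=\cos2y+\tfrac12\sin x\cos y+0.55\sin x.$$

Then $\Phi=1+0.55\sin x+0.5|\sin x|$. The only equilibrium has $x^*=-\pi/2$, where $\Phi''>0$. Near $x=0$, the function $\Phi$ is strictly increasing.

The two responses are symmetric at $x=0$. Lemma 1 therefore gives, uniformly for bounded $t$,

$$\Phi_\epsilon(2\epsilon t)-\Phi_\epsilon(0)=\epsilon\,(t\tanh t+1.1\,t)+O(\epsilon^2).$$

The function in parentheses is approximately $-0.27$, $-0.34$ and $0$ at $t=-2,-1,0$. So for every small $\epsilon$, the analytic function $\Phi_\epsilon$ has a strict local minimum in $(-4\epsilon,0)$. This attractor stays far from the equilibrium as $\epsilon\to0$.

In the terms of Definition 3, its limit pair has two played responses while $M$ is a single point, so $L$ is degenerate. Theorem 1 shows that almost every general-sum polynomial perturbation removes this behavior at small noise.

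## 5 Conclusion

In a generic smooth game, a leader who follows the total derivative of its cost against a slightly noisy gradient follower has one attractor for each local Stackelberg equilibrium and no others. This holds across jumps and singularities of the best response, with eigenvalue bounds that are uniform in the noise.

The constants depend on the game, and the follower may need time exponential in $1/\epsilon$ to equilibrate, since it is solving a global optimization problem. Action sets with boundary, and several followers without a potential, are not covered.

## A Mathematical Preliminaries

**Fact 1 (Semialgebraic Sets [22]).** A set defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finitely many semialgebraic subsets of $\mathbb R^a\times\mathbb R^{a'}$ admit a compatible finite decomposition into smooth cylindrical cells. Each cell is semialgebraically diffeomorphic to an open cube, and projects submersively onto a cell of $\mathbb R^a$.

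**Fact 2 (Puiseux's Theorem with a Parameter [23]).** Let $u(t,\tau)$ be semialgebraic on $A\times(0,1)$, where $A$ is an open interval. There are an open subinterval $A'$ and $\tau_0>0$ such that, on $A'\times(0,\tau_0)$, either $u\equiv0$ or $u=\tau^\alpha U(t,\tau^{1/r})$. Here $\alpha\in\mathbb Q$, $r\in\mathbb N$, and $U$ is analytic and nowhere zero on a neighborhood of $\overline{A'}\times[0,\tau_0^{1/r}]$. In particular, $|\partial_tu|\le C|u|$ there.

**Fact 3 (Parametric Transversality [24]).** If a smooth map $\Psi:\mathcal Q\times A\to B$ is a submersion and $S\subset B$ is a submanifold, then $\Psi(\phi,\cdot)$ is transverse to $S$ for almost every $\phi$. In particular, consider a smooth system of equations on $A$ that depends affinely and surjectively on $\phi$ at each point. For almost every $\phi$, it has no solutions if there are more equations than unknowns, and only nondegenerate solutions if the two numbers agree.

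**Fact 4 (Kergin Interpolation [25, 26]).** Let $\phi$ be smooth on a convex open subset of $\mathbb R^n$ containing the nodes $z_0,\dots,z_d$, which may repeat. The polynomial

$$z\mapsto\sum_{i=0}^d\int_{\{t_1,\dots,t_i\ge0,\ \sum t_a\le1\}}D^i\phi\Big(z_0+\sum_{a=1}^it_a(z_a-z_0)\Big)[z-z_0,\dots,z-z_{i-1}]\,dt$$

agrees with $\phi$ at every node, and has the same gradient as $\phi$ at every repeated node. The formula is continuous in the nodes and in $\phi\in C^d$. When all nodes are $0$, it is the Taylor polynomial of $\phi$ of degree $d$.
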